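\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\hG}{\widehat{\Gamma}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{The Vertex Structure of Shallow ReLU Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Vallin, Larsson and Larson: the non-empty decision boundaries of generic ReLU networks on $\IR^d$ with one hidden layer of width $d$ form exactly $d$ classes under invertible affine maps. With rescaled pre-activations as coordinates, every such boundary is given by one of $d$ equations. The solution sets of these equations have $1,2,\dots,d$ vertices, so no two are equivalent. The argument needs no partition of the input space, no description of preimages under the layer, and no enumeration of linear pieces. We also recover the formula $2^d-2^m$ for the number of linear pieces from the same equations.
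\end{abstract}

\section{Introduction}

The Rectified Linear Unit (ReLU) is the function $u^+=\max(u,0)$. A real-valued network on $\IR^d$ with one fully-connected hidden layer of $d$ such units can be written
\begin{align}\label{eq:network}
\boxed{F(x)=c_0+\sum_{i=1}^d c_i\,(a_i\cdot x+b_i)^+}
\end{align}
where $a_i\in\IR^d$ and $b_i,c_i\in\IR$. Used as a binary classifier, it has the \emph{decision boundary} $\Gamma=\{x\in\IR^d:F(x)=0\}$. Vallin, Larsson and Larson \cite[Section~3.2]{VLL} proved that, for generic parameters, a non-empty $\Gamma$ has one of exactly $d$ shapes up to an invertible affine map. The purpose of this paper is to simplify the proof of that theorem.

\paragraph{Contributions.}
The proof in \cite{VLL} constructs a dual basis, partitions $\IR^d$ into $3^d$ sectors, and determines images and preimages of sectors under the hidden layer. From this it derives a parametrization of each linear piece of $\Gamma$. The pieces are then matched with those of a canonical boundary, and counted in order to tell the canonical boundaries apart. We replace these steps by two lemmas.
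\begin{itemize}
\item The identity $(\lambda u)^+=\lambda u^+$, $\lambda>0$, brings the function $F$ itself to a normal form, which depends on an integer $m$. This identifies the whole boundary at once.
\item The boundary in normal form has $d-m$ vertices, namely the points where it meets the coordinate axes. This separates the normal forms by a local argument.
\end{itemize}
The hypotheses and the conclusion are those of \cite{VLL}, and no result from that paper or any other is used. The count of linear pieces, which is the other theorem of \cite{VLL}, is no longer needed for the classification. We prove it afterwards for completeness.

\paragraph{Previous Works.}
Both theorems below are due to \cite{VLL}, as are the canonical boundaries and the numbers $t_i$ and $m$. Our change of variables is, up to the order of the coordinates, the inverse of the map constructed there. What differs is its verification and the invariant that separates the classes. The description of ReLU layers in \cite{VLL} builds on Carlsson \cite{Carlsson} and has further uses, for instance in approximation by deep networks \cite{VLL2}. We know of no other proof of the classification.

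Both of our ingredients are familiar in other contexts. Permutation and positive rescaling of hidden units are the standard symmetries of ReLU networks, see for example \cite{PL,RK}. Our definition of a vertex is a version of the usual one in polyhedral geometry, namely a point at which the local cone has no translational symmetry. Grigsby and Lindsey \cite{GL} associate a polyhedral complex to the parameters of a network, and Masden \cite{Masden} uses its vertices and their sign sequences to compute the topology of decision boundaries. An algorithm for counting the boundary pieces of general ReLU networks is given in \cite{PKH}.

\paragraph{Outline.}
Section~\ref{sec:structure} contains the two lemmas. In Section~\ref{sec:application} we deduce the classification and then count linear pieces. Section~\ref{sec:conclusion} gives a brief summary.

\section{The Geometrical Structure of a Shallow Network}
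\label{sec:structure}

Throughout, $d\ge1$ and $e_1,\dots,e_d$ is the standard basis of $\IR^d$.

\subsection{Normal Form of the Network}

\begin{definition}[Generic Network]\label{def:generic}
The network \eqref{eq:network} is \emph{generic} if $a_1,\dots,a_d$ are linearly independent and $c_0,c_1,\dots,c_d$ are non-zero. Its \emph{index} $m$ is the number of negative values among
\begin{align}
t_i=-c_0/c_i,\qquad i=1,\dots,d
\end{align}
\end{definition}

Together with $\Gamma\ne\emptyset$, these are the standing assumptions of \cite[Section~3.2]{VLL}. There the conditions on the $c_i$ are phrased geometrically. They say that the zero hyperplane of the output layer misses the origin and is parallel to no coordinate axis.

\begin{definition}[Canonical Boundaries]\label{def:canonical}
Given $0\le m\le d$, let $s_i=-1$ for $i\le m$ and $s_i=1$ for $i>m$, and put
\begin{align}
g_m(z)=\sum_{i=1}^d s_i z_i^+,
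\qquad
\hG_m=\{z\in\IR^d:g_m(z)=1\}
\end{align}
\end{definition}

The set $\hG_d$ is empty because $g_d\le0$. The sets $\hG_0,\dots,\hG_{d-1}$ all contain $e_d$, and they are the canonical decision boundaries of \cite{VLL}.

\begin{lem}[Normal Form]\label{lem:normal}
For a generic network of index $m$ there is an invertible affine map $\Phi:\IR^d\to\IR^d$ such that
\begin{align}
\boxed{F=c_0\,(1-g_m\circ\Phi)}
\end{align}
In particular, $\Phi(\Gamma)=\hG_m$.
\end{lem}

\begin{proof}
Number the hidden units so that $t_i$ has sign $s_i$, and let $\Phi_i(x)=(a_i\cdot x+b_i)/|t_i|$. The map $\Phi$ is invertible since the $a_i$ are linearly independent. Moreover,
\begin{align}
c_i\,(a_i\cdot x+b_i)^+=c_i|t_i|\,\Phi_i(x)^+=-c_0\,s_i\,\Phi_i(x)^+
\end{align}
Sum over $i$ and add $c_0$.
\end{proof}

\subsection{Vertices of the Canonical Boundaries}

Near an interior point of an edge or a face, a polyhedral surface can be slid within itself along that edge or face. A vertex is a point where this is impossible.

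\begin{definition}[Vertex]\label{def:vertex}
A set $S\subseteq\IR^d$ \emph{slides along} $v\in\IR^d$ at $p\in S$ if the segment $[q,q+v]$ lies in $S$ for every $q\in S$ sufficiently close to $p$. If this holds only for $v=0$, then $p$ is a \emph{vertex} of $S$.
\end{definition}

The definition refers only to segments and neighborhoods. Hence an invertible affine map takes the vertices of a set bijectively to the vertices of its image.

\begin{lem}[Vertex Structure]\label{lem:vertices}
For $0\le m<d$, the vertices of $\hG_m$ are exactly
\begin{align}
\boxed{e_{m+1},\dots,e_d}
\end{align}
\end{lem}

\begin{proof}
Suppose that $p\in\hG_m$ has two non-zero coordinates $p_i$ and $p_j$. Near $p$, the sum $s_iz_i^++s_jz_j^+$ equals a linear form in $(z_i,z_j)$, and this form vanishes on some non-zero $v\in\operatorname{span}(e_i,e_j)$. If $v$ is chosen short enough, then $g_m$ is constant on $[q,q+v]$ for all $q$ near $p$, so $p$ is not a vertex. Every vertex therefore lies on a coordinate axis. Since $g_m(ue_k)=s_ku^+$, the only points of $\hG_m$ on the axes are the $e_k$ with $k>m$.

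Conversely, let $k>m$ and suppose that $\hG_m$ slides along $v$ at $e_k$. Near $e_k$ the set $\hG_m$ is the graph
\begin{align}
z_k=1-\sum_{i\ne k}s_iz_i^+
\end{align}
so it contains points $q$ arbitrarily close to $e_k$ whose coordinates $q_i$, $i\ne k$, have any prescribed signs. Take them all negative. Then $g_m(z)=z_k$ near $q$, and since $g_m$ is constant on $[q,q+v]$ we get $v_k=0$. Next, for any $i\ne k$, take $q_i$ positive and the rest of them negative. Then $g_m(z)=z_k+s_iz_i$ near $q$, and we get $v_k+s_iv_i=0$. Hence $v=0$.
\end{proof}

\section{Application to Decision Boundaries}
\label{sec:application}

\subsection{Affine Classification}

As in \cite{VLL}, we call two decision boundaries \emph{equivalent} when one is the image of the other under an invertible affine map of $\IR^d$.

\begin{thm}[Classification of Decision Boundaries]\label{thm:main}
The non-empty decision boundaries of generic networks \eqref{eq:network} form exactly $d$ equivalence classes. They are represented by $\hG_0,\dots,\hG_{d-1}$, and the boundary of a network of index $m$ is equivalent to $\hG_m$.
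\end{thm}

\begin{proof}
By Lemma~\ref{lem:normal}, $\Gamma$ is equivalent to $\hG_m$, and $m<d$ since $\Gamma\ne\emptyset$. Each $\hG_m$ occurs, as the boundary of the generic network $g_m-1$. By Lemma~\ref{lem:vertices}, $\hG_m$ has $d-m$ vertices, so different values of $m$ give non-equivalent sets.
\end{proof}

\begin{rem}[Role of the Assumptions]
None of the conditions in Definition~\ref{def:generic} can be dropped. For $d=2$, consider the networks
\begin{align}
x_1^++(-x_1)^+-1,\qquad x_1^+-1,\qquad x_1^++x_2^+
\end{align}
which have dependent $a_i$, $c_2=0$ and $c_0=0$, respectively. Their zero sets are two parallel lines, one line, and a quadrant. The first two sets have no vertex and the third has interior points, so none is equivalent to $\hG_0$ or $\hG_1$.
\end{rem}

\subsection{Linear Pieces}

The normal form also gives the piece count of \cite{VLL}. By a \emph{linear piece} of $\Gamma$ we mean a set that is maximal among its convex subsets of dimension $d-1$. This notion depends only on the set $\Gamma$ and is preserved by invertible affine maps.

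\begin{thm}[Piece Count]\label{thm:pieces}
For a generic network of index $m$, the number of linear pieces of $\Gamma$ equals
\begin{align}
\boxed{2^d-2^m}
\end{align}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:normal} we may take $\Gamma=\hG_m$. For $J\subseteq\{1,\dots,d\}$, let $O_J$ be the orthant where $z_j\ge0$ for $j\in J$ and $z_j\le0$ for $j\notin J$. On $O_J$ the function $g_m$ equals $\ell_J(z)=\sum_{j\in J}s_jz_j$. Thus $\hG_m$ is the union of the closed convex sets
\begin{align}
C_J=O_J\cap H_J,\qquad H_J=\{z\in\IR^d:\ell_J(z)=1\}
\end{align}
If $J\subseteq\{1,\dots,m\}$, then $\ell_J\le0$ on $O_J$ and $C_J$ is empty. We discard these $J$. Each of the remaining $2^d-2^m$ sets $J$ contains some $k>m$. Taking $z_k$ large gives an interior point of $O_J$ where $\ell_J>0$, and rescaling gives one where $\ell_J=1$. So the affine hull of $C_J$ is the hyperplane $H_J$. These hyperplanes are distinct, since a hyperplane $\{\ell=1\}$ determines the linear form $\ell$. In particular, no $C_J$ contains another.

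It remains to show that every convex $C\subseteq\hG_m$ of dimension $d-1$ lies in some $C_J$. Let $H$ be the affine hull of $C$. Removing from $C$ the finitely many hyperplanes $H_J\ne H$ leaves a dense subset of $C$. Hence $H=H_J$ for exactly one $J$, and this dense subset lies in $C_J$. As $C_J$ is closed, $C\subseteq C_J$.
\end{proof}

In \cite{VLL} the piece with label $J$ is the part of $\Gamma$ on which exactly the units in $J$ have positive output. In our coordinates its closure is $C_J$, so the two ways of counting agree.

\begin{rem}[Narrower Layers]
Suppose that there are only $n<d$ hidden units, with independent $a_i$ and non-zero $c_0,\dots,c_n$. Completing $\Phi_1,\dots,\Phi_n$ to an affine coordinate system turns $\Gamma$ into $\{z:\sum_{i\le n}s_iz_i^+=1\}$. The last proof, with $J\subseteq\{1,\dots,n\}$ and no constraints on $z_{n+1},\dots,z_d$, gives $2^n-2^m$ pieces. The non-empty boundaries therefore form exactly $n$ classes.
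\end{rem}

\section{Conclusion}
\label{sec:conclusion}

For a generic shallow network whose width equals its input dimension, the hidden weights, the hidden biases and the magnitudes of the output parameters can all be absorbed into a choice of affine coordinates and an overall factor. What remains is the number $d-m$ of output weights whose sign is opposite to that of the output bias. This number can be read off from the decision boundary as its number of vertices. Two such boundaries are thus equivalent exactly when they have equally many vertices.

{\footnotesize
\begin{thebibliography}{9}

\bibitem{Carlsson}
S.~Carlsson.
\newblock Geometry of deep convolutional networks.
\newblock arXiv:1905.08922, 2019.

\bibitem{GL}
J.~E. Grigsby and K.~Lindsey.
\newblock On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks.
\newblock arXiv:2008.09052, 2020.

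\bibitem{Masden}
M.~Masden.
\newblock Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks.
\newblock arXiv:2207.07696, 2022.

\bibitem{PL}
M.~Phuong and C.~H. Lampert.
\newblock Functional vs.\ parametric equivalence of ReLU networks.
\newblock In \emph{International Conference on Learning Representations}, 2020.

\bibitem{PKH}
P.~Piwek, A.~Klukowski, and T.~Hu.
\newblock Exact count of boundary pieces of ReLU classifiers: Towards the proper complexity measure for classification.
\newblock In \emph{Uncertainty in Artificial Intelligence}, 2023. arXiv:2306.08805.

\bibitem{RK}
D.~Rolnick and K.~P. Kording.
\newblock Reverse-engineering deep ReLU networks.
\newblock arXiv:1910.00744, 2019.

\bibitem{VLL}
J.~Vallin, K.~Larsson, and M.~G. Larson.
\newblock The geometric structure of fully-connected ReLU layers.
\newblock arXiv:2310.03482, 2023.

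\bibitem{VLL2}
J.~Vallin, K.~Larsson, and M.~G. Larson.
\newblock Implicit hypersurface approximation capacity in deep ReLU networks.
\newblock arXiv:2407.03851, 2024.

\end{thebibliography}
}

\end{document}
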